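\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Smooth and analytic convex interpolation\\ without curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
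\maketitle

\begin{abstract}
Every strictly nested sequence of compact convex bodies with $C^k$ boundaries consists of sublevel sets of a $C^k$ convex function. This holds in all dimensions, for $1\le k\le\infty$, and with no assumption on curvature. It answers a question of Bolte and Pauwels, who treated positively curved planar sets with $2\le k<\infty$. Away from its minimizers our interpolant is, at each point, as regular as the prescribed boundaries, real analyticity included, and its Hessian has the smallest kernel that they allow. We also determine which values such a function can take on the boundaries.

For unbounded sets with smooth boundaries, a smooth convex interpolant exists as soon as a convex one does, provided that the sets are planar or that their boundaries contain no half-line. A three-dimensional example shows that this proviso cannot be dropped. As an application, the Kurdyka-\L ojasiewicz inequality fails for a $C^\infty$ convex function which is analytic except at one point.
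\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Questions and method}

Many properties of a convex function, and of the algorithms that minimize it, can be read from a sequence of its sublevel sets. It is therefore useful to know which sequences occur. Are nested smooth convex bodies always sublevel sets of a smooth convex function? Do flat points or the dimension matter? Do analytic boundaries yield an analytic function? What if the sets are unbounded?

For continuous functions the problem goes back to de Finetti \cite{deF} and Fenchel \cite{Fen}; see also Kannai \cite{Kan} and Torralba \cite{Tor}. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} used interpolation to build a $C^2$ convex function without the Kurdyka-\L ojasiewicz property. The best general smooth result that we know is due to Bolte and Pauwels \cite[Theorem 2]{BP}: for finite $k\geq2$, strictly nested compact convex subsets of the plane with \emph{positively curved} $C^k$ boundaries have a $C^k$ convex interpolant, whose Hessian is positive definite off the solution set. They ask whether the curvature may be allowed to vanish, and suggest that the answer could be negative \cite[Section 1.1]{BP}.

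The answer is positive. Here is a short form of our main result, Theorem~\ref{th:main}.

\begin{theorem*}[Interpolation without curvature]
Let $p\ge1$ and $1\le k\le\infty$. Let $(T_i)_{i\in\Z}$ be compact convex bodies in $\R^p$ with $C^k$ boundaries and $T_i\subset\inte T_{i+1}$. Then the $T_i$ are sublevel sets of a $C^k$ convex function $f$ on $\bigcup_iT_i$ with $\argmin f=\bigcap_iT_i$. Between the boundaries, $f$ is real analytic with positive definite Hessian. If the boundaries are real analytic, $f$ can be taken $C^\infty$ everywhere and real analytic outside $\argmin f$.
\end{theorem*}

In \cite{BP} the ring between two sets is filled with their Minkowski combinations, parametrized by the normal. This is where curvature is needed. We attach instead to each $T_i$ a convex function, a signed distance with a weight depending on the normal, which has the regularity of $\bd T_i$. The weights are chosen so that the $i$-th function exceeds its two neighbors along $\bd T_i$. Taking maxima then creates creases only inside the rings, where they can be smoothed. Analyticity across a flat boundary requires more, because a degenerate Hessian does not stay nonnegative under small perturbations. We arrange for the Hessian to degenerate at most quadratically along the boundaries, and we use perturbations which vanish there to order four.

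Several tools are borrowed. Gluing and smoothing of convex functions were developed by Greene and Wu \cite{GW}, Ghomi \cite{Gho02} and Azagra \cite{Aza}. In particular, Azagra modifies a given convex function inside a compact sublevel set so that it becomes analytic in the interior and keeps its first order boundary data, or $C^\infty$ in the interior and keeps its second order data. Proposition~\ref{p:smooth} below is a result of this kind with regularity of every order \emph{across} the boundary. Combining the theorems of Whitney and Cartan is a classical device of real analytic geometry. The ratios $\kappa_i$ which govern the values, and the flattening near the minimizers, are as in \cite{BDLM,BP}.

\subsection{A digest of results}

\paragraph{Interpolation results.}
\begin{itemize}
\item[(i)] \textbf{Local regularity:} The bodies need not be smooth. A single interpolant is $C^k$, or analytic, near every point where the prescribed boundary is so. At $C^2$ points the kernel of its Hessian is the kernel of the second fundamental form. Neither property can be improved (Theorem~\ref{th:main}, Remark~\ref{r:opt}).
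\item[(ii)] \textbf{Prescribed values:} For compact sets, the values that such an interpolant can take on the boundaries are characterized by a strict inequality (Remark~\ref{r:values}).
\item[(iii)] \textbf{Unbounded sets:} In the plane, and in any dimension when the boundaries contain no half-line, smooth sets have a smooth convex interpolant if and only if they have a convex one (Corollary~\ref{c:iff}).
\item[(iv)] \textbf{Polytopes:} Vertices and normals of nested polytopes are interpolated by a $C^\infty$ convex function, analytic off its solution set (Corollary~\ref{c:poly}).
\end{itemize}

\paragraph{Counterexamples.}
\begin{itemize}
\item[(v)] \textbf{Half-lines:} Some unbounded sets in $\R^3$ with $C^\infty$ boundaries have a convex interpolant but no differentiable one (Theorem~\ref{th:counter}).
\item[(vi)] \textbf{Optimization:} The failures of the Kurdyka-\L ojasiewicz inequality, of alternating minimization and of exact line search found in \cite{BDLM,BP} persist for $C^\infty$ convex functions which are analytic off the solution set (Corollaries~\ref{c:KL} and~\ref{c:GS}).
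\end{itemize}

\section{Preliminaries}

We write $\B$ for the closed unit ball of $\R^p$, $\sigma_T(u)=\sup_{x\in T}\ip xu$ for the support function of $T$, and $[f\le\lambda]$ for sublevel sets. Between two sets, $\dist$ is the Hausdorff distance. Analytic, or $C^\omega$, means real analytic. Regularity classes are ordered as $1<2<\dots<\infty<\omega$, with $\infty-1=\infty$ and $\omega-1=\omega$. A function $F$ is \emph{locally strongly convex} if near each point $F-m\|\cdot\|^2/2$ is convex for some $m>0$. The maximum of two such functions is again such a function. We fix a $C^\infty$ probability density $\rho$ supported in $\B$.

Besides standard convex analysis \cite{Roc}, we use two elementary facts.

\begin{itemize}
\item[(S)] \emph{Schwarz's criterion.} A continuous function $F$ on an open convex set is convex if $\limsup_{t\to0}t^{-2}\big(F(x+t\xi)+F(x-t\xi)-2F(x)\big)\ge0$ for all $x,\xi$. Otherwise, on some segment, the sum of $F$, an affine function and $\epsilon t^2$ would have an interior maximum, where the upper limit is at most $-2\epsilon$.
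\item[(Z)] \emph{Extension by zero.} Let $k\le\infty$ and let $e$ be a function on an open set, zero on a relatively closed subset $Y$ and $C^k$ off $Y$. Suppose that $\partial^\alpha e(x)=O(\|x-y\|^2)$ as $x\notin Y$ tends to $y$, for all $y\in Y$ and $0\le|\alpha|\le k$. Then $e$ is $C^k$ and its derivatives vanish on $Y$. This follows by induction on $|\alpha|$.
\end{itemize}

\subsection{Nested sets and Fenchel's condition}

\begin{assumption}\label{a:nest}
$I=\Z$ or $I=\N$. The sets $T_i\subset\R^p$, $i\in I$, are closed and convex, have nonempty interior, contain no line, and satisfy $T_i\subset\inte T_{i+1}$. If $I=\N$ they are compact.
\end{assumption}

\begin{assumption}\label{a:ray}
Either $p\le2$, or no $\bd T_i$ contains a half-line.
\end{assumption}

Both hold for any strictly nested sequence of compact convex bodies. The set $\T=\bigcup_iT_i$ is open and convex. An \emph{interpolant with values $(\lambda_i)$} is a convex function $f\colon\T\to\R$ such that $[f\le\lambda_i]=T_i$ for all $i$. The values then increase strictly, and $f=\lambda_i$ on $\bd T_i$.

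Let $\sigma_i=\sigma_{T_i}$, and let $N_i$ be the set of unit outer normals of $T_i$ at all its boundary points. Thus $T_i=\{x:\ip xu\le\sigma_i(u)\ \forall u\in N_i\}$. On $N_i$ the functions $\sigma_{i-1}\le\sigma_i$ are finite and $\sigma_{i+1}>\sigma_i$. For $i$ in $J=\{i\in I:i-1\in I\}$, set
\[
\kappa_i=\sup_{u\in N_i}\frac{\sigma_{i+1}(u)-\sigma_i(u)}{\sigma_i(u)-\sigma_{i-1}(u)}\in(0,+\infty],
\]
a zero denominator giving $+\infty$. Comparing support functions on $N_i$, we get for $0<\tau<1$
\begin{equation}\label{e:mink}
(1-\tau)T_{i-1}+\tau T_{i+1}\subset T_i\iff\kappa_i\le\frac{1-\tau}{\tau}.
\end{equation}
We say that \emph{Fenchel's condition} holds if all the $\kappa_i$ are finite. This is automatic for compact sets. It is also necessary for an interpolant to exist, since convexity gives the inclusion in \eqref{e:mink} with
\begin{equation}\label{e:tau}
\tau=\frac{\lambda_i-\lambda_{i-1}}{\lambda_{i+1}-\lambda_{i-1}}.
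\end{equation}
A strictly increasing sequence $(\lambda_i)_{i\in I}$ is called \emph{admissible} if
\begin{equation}\label{e:adm}
\lambda_{i+1}-\lambda_i>\kappa_i(\lambda_i-\lambda_{i-1})\qquad\text{for all }i\in J.
\end{equation}
Under Fenchel's condition such sequences exist: solve $\lambda_{i+1}-\lambda_i=2\kappa_i(\lambda_i-\lambda_{i-1})$ from $\lambda_0=0$, $\lambda_1=1$.

The next lemma is the only place where Assumption~\ref{a:ray} is used.

\begin{lemma}[Continuity of support functions]\label{l:cont}
Under Assumptions~\ref{a:nest}, \ref{a:ray} and Fenchel's condition, the $\sigma_j$ have a common domain, and the restriction of $\sigma_j$ to $N_i$ is continuous for all $i,j$.
\end{lemma}

\begin{proof}
Only $I=\Z$ needs a proof. By \eqref{e:mink}, $\sigma_{i+1}$ is finite wherever $\sigma_i$ is. The converse holds as $\sigma_i\le\sigma_{i+1}$.

Let $u\in N_i$ be normal to $T_i$ at $y$. If $p=1$, then $N_i$ is finite. If $p=2$, the restriction of $\sigma_j$ to the line $\{x:\ip xu=1\}$ is a lower semicontinuous convex function of one variable. It is therefore continuous relative to its domain, and we conclude by homogeneity.

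Suppose that $\bd T_i$ contains no half-line. We claim that $\sigma_i$ is finite near $u$. If not, there are $u_m\to u$ and $x_m\in T_i$ with $\|x_m\|\to\infty$ and $\ip{x_m-y}{u_m}\ge0$. A cluster point $\xi$ of $(x_m-y)/\|x_m-y\|$ satisfies $y+\R_+\xi\subset T_i$ and $\ip\xi u\ge0$. This half-line lies in a supporting hyperplane, hence in $\bd T_i$, a contradiction. So the convex function $\sigma_j$ is finite near $u$, and thus continuous at $u$.
\end{proof}

\subsection{Analytic approximation}

We rely on two classical theorems.

\begin{theorem}[{Whitney \cite[Lemma 6]{Whi}}]\label{th:W}
Let $U\subset\R^p$ be open and $F\in C^\infty(U)$. Let $(Q_j)$ be a locally finite family of compact subsets of $U$, and let $m_j\in\N$, $\eta_j>0$. There is an analytic function $G$ on $U$ with $\|G-F\|_{C^{m_j}(Q_j)}<\eta_j$ for all $j$.
\end{theorem}

\begin{theorem}[Cartan \cite{Car}, Grauert \cite{Gra}]\label{th:C}
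Let $U_1,U_2\subset\R^p$ be open. Every analytic function on $U_1\cap U_2$ can be written $a_2-a_1$, with $a_1$ analytic on $U_1$ and $a_2$ analytic on $U_2$.
\end{theorem}

The latter follows by the Mayer-Vietoris sequence from Theorem B, which gives $H^1(U_1\cup U_2,\mathcal O)=0$ for the sheaf $\mathcal O$ of real analytic functions.

\begin{lemma}[Analytic insertion]\label{l:insert}
Let $a<b$ be continuous real functions on an arbitrary set $N\subset\R^p$. There is an analytic function $s$ on an open neighborhood of $N$ with $a<s<b$ on $N$.
\end{lemma}

\begin{proof}
Each $u\in N$ lies in an open ball $O_u$ for which there are constants $a_u,b_u$ with $a<a_u<b_u<b$ on $O_u\cap N$. Take a smooth partition of unity $(\chi_u)$ on $O=\bigcup O_u$ subordinate to these balls. The smooth functions $\tilde a=\sum\chi_ua_u$ and $\tilde b=\sum\chi_ub_u$ satisfy $\tilde a<\tilde b$ on $O$, and $a<\tilde a$, $\tilde b<b$ on $N$. Theorem~\ref{th:W}, applied to $(\tilde a+\tilde b)/2$, gives an analytic function between $\tilde a$ and $\tilde b$.
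\end{proof}

\section{Smooth convex interpolation}

\subsection{Local models along a boundary}

\begin{lemma}[Weighted signed distance]\label{l:h}
Let $T\neq\R^p$ be a closed convex set with nonempty interior, $\sigma$ its support function and $N$ its set of unit outer normals. Let $s$ be analytic near $N$ and positive on $N$. Suppose that the convex function
\[
h(x)=\sup_{u\in N}\frac{\ip xu-\sigma(u)}{s(u)}
\]
is finite on an open convex set containing $T$, and negative at some point $z$. Then:
\begin{itemize}
\item[(a)] $h<0$ on $\inte T$, $h=0$ on $\bd T$, and $h>0$ outside $T$.
\item[(b)] If $T$ has a single unit outer normal $\nu$ at $y\in\bd T$, then $h$ is differentiable at $y$ and $\nabla h(y)=\nu/s(\nu)$.
\item[(c)] If $\bd T$ is $C^k$ near $y$, with $2\le k\le\omega$, then $h$ is $C^k$ near $y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $[h\le0]=T$, and $h\ge0$ on $\bd T$ because each boundary point has a normal. An interior point other than $z$ lies strictly between $z$ and another point of $T$, so $h$ is negative there by convexity.

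(b) Let $V$ be any open ball centered at $\nu$. We first show that
\begin{equation}\label{e:loc}
h(x)=\sup_{u\in N\cap V}\frac{\ip xu-\sigma(u)}{s(u)}\qquad\text{for $x$ near $y$.}
\end{equation}
We may assume $N\not\subset V$. On the unit sphere, $\sigma(u)-\ip yu$ is lower semicontinuous, nonnegative, and zero only at $\nu$. It is thus at least some $\delta>0$ outside $V$. For $u\in N\setminus V$,
\[
|h(z)|\,s(u)\le\sigma(u)-\ip zu\le\Big(1+\frac{\|y-z\|}{\delta}\Big)\big(\sigma(u)-\ip yu\big).
\]
So the supremum over $N\setminus V$ is negative at $x=y$, whereas $h(y)=0$. Both functions are convex and finite near $y$, hence continuous there, and \eqref{e:loc} follows. Since $\sigma(u)\ge\ip yu$, with equality at $\nu$, we obtain near $y$
\[
\frac{\ip{x-y}{\nu}}{s(\nu)}\le h(x)\le\sup_{u\in N\cap V}\frac{\ip{x-y}{u}}{s(u)}.
\]
As $V$ is arbitrarily small, (b) follows.

(c) On a small ball $V$ around $\nu$, replace $s(u)$ by $\|u\|s(u/\|u\|)$. This does not change $s$ on $N$. Euler's identity and Taylor's formula give a constant $C$ such that
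\begin{equation}\label{e:taylor}
\ip{\nabla s(n)}{n}=s(n),\qquad|s(u)-\ip{\nabla s(n)}{u}|\le C\|u-n\|^2\qquad(u,n\in V).
\end{equation}
For $b\in\bd T$ near $y$, let $n(b)\in V$ be the unit outer normal. It is a $C^{k-1}$ function of $b$. As the boundary is $C^2$ near $y$, there is $R>0$ such that $b-Rn(b)+R\B\subset T$ for all $b$ near $y$. For unit vectors $u$ this yields
\begin{equation}\label{e:ball}
\sigma(u)-\ip bu\ge R\big(1-\ip{n(b)}u\big)=\tfrac R2\|u-n(b)\|^2 .
\end{equation}
Set $\Phi(b,t)=b+t\nabla s(n(b))$. Since $\ip{\nabla s(\nu)}\nu>0$, this is a $C^{k-1}$ diffeomorphism from a neighborhood of $(y,0)$ in $\bd T\times\R$ onto a neighborhood of $y$. By \eqref{e:taylor} and \eqref{e:ball}, for $u\in N\cap V$ and small $|t|$,
\[
\sigma(u)+ts(u)-\ip{\Phi(b,t)}u\ge\big(\tfrac R2-C|t|\big)\|u-n(b)\|^2\ge0,
\]
and the left side vanishes at $u=n(b)$. In view of \eqref{e:loc}, $h(\Phi(b,t))=t$ near $(y,0)$, and the supremum defining $h$ is attained at $n(b)$. The first fact shows that $h$ is $C^{k-1}$ near $y$. The second then gives $\nabla h(\Phi(b,t))=n(b)/s(n(b))$. Hence $\nabla h$ is $C^{k-1}$, and $h$ is $C^k$.
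\end{proof}

The gain of one derivative at the end is the familiar one for the Euclidean distance function \cite{Foo}. Observe that \eqref{e:ball} expresses an upper bound on the curvature. No lower bound was used.

We now make $h$ strongly convex away from its zero set. For $a\in\R$ and $q>0$, put
\[
\Psi(a,q)=q\,(e^{a/q}-1),\qquad\beta(t)=1-e^t+te^t=\int_0^t\tau e^\tau\,d\tau .
\]
Then $\beta(t)>0$ for $t\ne0$, and $\beta(t)\sim t^2/2$ at $0$. We have $\partial_a\Psi=e^{a/q}>0$ and $\partial_q\Psi=-\beta(a/q)\le0$. Moreover $\Psi(a,q)$ has the sign of $a$, and tends to $a$ as $q\to\infty$.

\begin{lemma}[Quadratic degeneracy]\label{l:g}
On an open convex set, let $h$ be convex and let $q>0$ be analytic with negative definite Hessian. Then $g=\Psi(h,q)$ is convex, and locally strongly convex on $[h\ne0]$. If $h$ is $C^2$ near a point $y$ with $h(y)=0$, then
\[
\nabla^2g(y)=\nabla^2h(y)+q(y)^{-1}\nabla h(y)\nabla h(y)^T,
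\]
and $\nabla^2g\succeq c\,h^2\,\Id$ near $y$ for some $c>0$.
\end{lemma}

\begin{proof}
Where $h$ is $C^2$, the chain rule gives, with $t=h/q$,
\[
\nabla^2g=e^t\nabla^2h+\frac{e^t}{q}(\nabla h-t\nabla q)(\nabla h-t\nabla q)^T-\beta(t)\nabla^2q\ \succeq\ -\beta(t)\nabla^2q.
\]
This proves the assertions at $y$. In general, apply this inequality to mollifications of $h$, which are convex and converge locally uniformly. The right side is positive semidefinite. Near a point where $h\neq0$ it is positive definite, uniformly for small mollification radii. Convexity, and strong convexity with a fixed modulus, pass to the limit.
\end{proof}

\subsection{Analytic smoothing relative to a closed set}

\begin{proposition}[Relative smoothing]\label{p:smooth}
Let $\T\subset\R^p$ be open and convex, $E\subset\T$ relatively closed, and $\Omega=\T\setminus E$. Let $f_0\colon\T\to\R$ be convex, and locally strongly convex on $\Omega$. Let $Z$ be a relatively open subset of $E$. Assume that near each point of $Z$ the set $Z$ is an analytic submanifold, $f_0$ is analytic, and
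\begin{equation}\label{e:quad}
\nabla^2f_0\succeq c\,\dist(\cdot,Z)^2\,\Id\quad\text{for some }c>0.
\end{equation}
Then for each $\eta>0$ there is a convex function $f$ on $\T$ with $|f-f_0|\le\eta$ such that:
\begin{itemize}
\item[(a)] $f(x)-f_0(x)=O(\|x-y\|^4)$ near each $y\in E$; in particular $f=f_0$ on $E$;
\item[(b)] $f$ is analytic on the open set $U=\Omega\cup Z$, and $\nabla^2f$ is positive definite on $\Omega$;
\item[(c)] if $f_0$ is $C^k$ near $y\in E$, with $k\le\infty$, then so is $f$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Choice of a radius.} Cover $\Omega$ by open balls $B_j$, $j\ge1$, of radii $R_j$, forming a locally finite family in $\Omega$, and such that the doubled balls $2B_j$ have their closures in $\Omega$. On $2B_j$ the function $f_0$ is $L_j$-Lipschitz and $m_j$-strongly convex, for some $L_j,m_j>0$. There is $r\in C^\infty(\R^p)$, positive on $\Omega$ and vanishing with all its derivatives off $\Omega$, such that
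\begin{equation}\label{e:r}
r\le\min\Big\{\frac{R_j}2,\frac{\eta}{2L_j}\Big\},\qquad\|\nabla r\|\le\frac12,\qquad\|\nabla^2r\|\le\frac{m_j}{8L_j}\qquad\text{on }B_j.
\end{equation}
Indeed, let $\chi_l\ge0$ be smooth and positive exactly on $B_l$. Only finitely many $B_j$ meet $B_l$. After multiplication by a small constant, $\chi_l$ therefore satisfies \eqref{e:r} for all $j$, and $\|\chi_l\|_{C^l}\le1$. Take $r=\sum_l2^{-l}\chi_l$.

\smallskip\noindent
\emph{Mollification.} Define on $\T$
\[
f_1(x)=\int f_0(x+r(x)z)\,\rho(z)\,dz .
\]
Then $|f_1-f_0|\le\eta/2$. Since $f_0$ is locally Lipschitz, $f_1-f_0=O(r)$ near each $y\in E$, so that
\begin{equation}\label{e:flat}
f_1(x)-f_0(x)=O(\|x-y\|^m)\qquad\text{for all }y\in E,\ m\in\N.
\end{equation}
The substitution $x'=x+r(x)z$ shows that $f_1$ is $C^\infty$ on $\Omega$. If $f_0$ is $C^k$ near $y\in E$, with $k\le\infty$, then so is $f_1$: as $r(y)=0$, we may differentiate under the integral. In particular $f_1\in C^\infty(U)$.

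Let $\tilde f$ be an ordinary mollification of $f_0$ with radius less than $R_j/2$. For $x\in B_j$, $z\in\B$ and $\|\xi\|=1$, put $\zeta=\xi+\ip{\nabla r(x)}\xi z$. The second derivative of $x\mapsto\tilde f(x+r(x)z)$ in the direction $\xi$ is
\[
\ip{\nabla^2\tilde f\,\zeta}{\zeta}+\ip{\nabla\tilde f}{z}\,\ip{\nabla^2r(x)\,\xi}{\xi}\ \ge\ \frac{m_j}4-\frac{m_j}8 .
\]
Letting $\tilde f\to f_0$ and integrating in $z$, we see that $f_1$ is $m_j/8$-strongly convex on $B_j$. So $\nabla^2f_1$ is positive definite on $\Omega$.

Write $d=\dist(\cdot,Z)$. By \eqref{e:flat}, all derivatives of $f_1-f_0$ vanish on $Z$. By Taylor's formula, near each point of $Z$,
\begin{equation}\label{e:flatZ}
\partial^\alpha(f_1-f_0)=O(d^m)\qquad\text{for all }\alpha,m.
\end{equation}
Hence $f_1$ satisfies \eqref{e:quad} too, with $c/2$ in place of $c$.

\smallskip\noindent
\emph{Division.} We construct analytic functions $w\ge0$ and $A$ on $U$, and $F\in C^\infty(U)$, such that
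\[
f_1=A+w^2F\quad\text{on }U,
\]
where $w>0$ on $\Omega$ and, near $Z$, $w$ is $d^2$ times a positive analytic function. If $Z=\emptyset$, take $w=1$ and $A=0$. Otherwise, by the analytic tubular neighborhood theorem, there is an open set $W$ with $Z\subset W\subset U$ on which $d^2$ and $f_0$ are analytic. We have $U=W\cup\Omega$, and $d>0$ on $\Omega$. We apply Theorem~\ref{th:C} twice, with $U_1=W$ and $U_2=\Omega$.

First write $\log d^2=a_2-a_1$. Then $d^2e^{a_1}$ on $W$ and $e^{a_2}$ on $\Omega$ agree on $W\cap\Omega$, and define $w$. Next write $f_0/w^2=b_2-b_1$. Then $f_0+w^2b_1$ on $W$ and $w^2b_2$ on $\Omega$ agree on $W\cap\Omega$, and define $A$. The function $F=(f_1-A)/w^2$ is smooth on $\Omega$, and equals $(f_1-f_0)/w^2-b_1$ on $W\setminus Z$. By \eqref{e:flatZ}, each derivative of $(f_1-f_0)/w^2$ is locally $O(d^2)$. By (Z), $F$ extends smoothly to $U$.

\smallskip\noindent
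\emph{Analytic approximation.} Let $(Q_j)_{j\ge1}$ be a locally finite cover of $U$ by compact subsets. The bounds obtained for $\nabla^2f_1$ give, by compactness, constants $c_j>0$ with $\nabla^2f_1\succeq c_jw\,\Id$ on $Q_j$. The form of $w$ near $Z$ shows that $\|\nabla w\|^2=O(w)$ on $Q_j$. By Leibniz's rule there are therefore constants $C_j$ such that, for all $H\in C^\infty(U)$,
\[
\|\nabla^2(w^2H)\|\le C_j\,\|H\|_{C^2(Q_j)}\,w\qquad\text{on }Q_j .
\]
Let $\delta_j=\min_{x\in Q_j}\dist(x,\R^p\setminus U)\in(0,\infty]$. Theorem~\ref{th:W} provides an analytic $G$ on $U$ so close to $F$ that $e=w^2(G-F)$ satisfies, for all $j$,
\begin{equation}\label{e:e}
\|\nabla^2e\|\le\tfrac12c_jw\ \text{ on }Q_j,\qquad\|e\|_{C^j(Q_j)}\le\min\{\eta/2,\delta_j^4\}.
\end{equation}
Extend $e$ by zero on $\T\setminus U$, and set $f=f_1+e$. On $U$ we have $f=A+w^2G$, which is analytic, and $\nabla^2f\succeq\frac12c_jw\,\Id$ on $Q_j$. This proves (b).

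Let $y\in\T\setminus U$ and let $\alpha$ be a multi-index. A point $x\in U$ close enough to $y$ lies only in sets $Q_j$ with $j\ge|\alpha|$. Thus $|\partial^\alpha e(x)|\le\|x-y\|^4$ by \eqref{e:e}. By (Z), $e\in C^\infty(\T)$, and (c) follows. Near $y\in Z$ we also have $e=O(w^2)=O(\|x-y\|^4)$. Together with \eqref{e:flat}, these estimates give (a).

Finally $f$ is continuous. It satisfies the condition in (S) on $\Omega$ by (b), and on $E$ by (a) and the convexity of $f_0$. So $f$ is convex.
\end{proof}

\subsection{Interpolation of general convex sequences}

Given a sequence as in Assumption~\ref{a:nest}, set $K=\bigcap_iT_i$ if $I=\Z$; this may be empty when the sets are unbounded. If $I=\N$, fix any $x_*\in\inte T_0$ and set $K=\{x_*\}$. Put
\[
E=K\cup\bigcup_{i\in I}\bd T_i,\qquad\Omega=\T\setminus E .
\]
The boundaries are pairwise disjoint and form a locally finite family in $\T\setminus K$. Hence $E$ is closed in $\T$.

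\begin{theorem}[Convex interpolation with optimal regularity]\label{th:main}
Let $(T_i)_{i\in I}$ satisfy Assumptions~\ref{a:nest}, \ref{a:ray} and Fenchel's condition; for instance, let it be any strictly nested sequence of compact convex bodies in $\R^p$. For every admissible sequence $(\lambda_i)$ there is a convex function $f\colon\T\to\R$ with the following properties.
\begin{itemize}
\item[(i)] $[f\le\lambda_i]=T_i$ for all $i$, and $\argmin f=K$.
\item[(ii)] $f$ is analytic with positive definite Hessian on $\Omega$, and also near $x_*$ if $I=\N$.
\item[(iii)] Whenever $\bd T_i$ is $C^k$ near one of its points $y$, with $1\le k\le\omega$, the function $f$ is $C^k$ near $y$. If $k\ge2$, the kernel of $\nabla^2f(y)$ equals the kernel of the second fundamental form of $\bd T_i$ at $y$.
\end{itemize}
If $I=\Z$ and $K\ne\emptyset$, there is moreover a strictly increasing convex function $\phi$ on $[\min f,\infty)$ such that $\phi\circ f$ satisfies (i)--(iii) with the values $\phi(\lambda_i)$, and:
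\begin{itemize}
\item[(iv)] For $1\le k\le\infty$, $\phi\circ f$ is $C^k$ on every open subset of $\T$ in which all the boundaries are $C^k$.
\end{itemize}
\end{theorem}

For positively curved boundaries, (ii) and (iii) say that the Hessian is positive definite off $K$, and everywhere if $I=\N$. So Theorem~\ref{th:main} contains \cite[Theorem 2]{BP}.

\begin{proof}
\emph{Choice of the weights.} On the common domain of the support functions, set
\[
v_i=\frac{\sigma_{i+1}-\sigma_i}{\lambda_{i+1}-\lambda_i}.
\]
Let $i\in J$. By \eqref{e:adm} there is $\theta_i>1$ such that $0<\theta_i^3v_i\le v_{i-1}$ on $N_i$. Lemmas~\ref{l:cont} and~\ref{l:insert} give a function $s_i$, analytic near $N_i$, with
\[
\theta_iv_i<s_i<v_{i-1}/\theta_i\quad\text{on }N_i .
\]
If $I=\N$ and $i=0$, take $\theta_0=2$ and a constant $s_0>2\max_{N_0}v_0$. Let $h_i$ be the function of Lemma~\ref{l:h} for $T_i$ and $s_i$. The bounds on $s_i$ give
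\begin{equation}\label{e:hi}
h_i\le\frac{\lambda_{i+1}-\lambda_i}{\theta_i}\ \text{ on }T_{i+1},\qquad
h_i\le-\theta_i(\lambda_i-\lambda_{i-1})\ \text{ on }T_{i-1}\ \text{ if }i\in J.
\end{equation}
By \eqref{e:mink} at the index $i+1$, we have $\tau(\sigma_{i+2}-\sigma_i)\le\sigma_{i+1}-\sigma_i$ on $N_i$ for some $\tau>0$. So $h_i$ is finite on $T_{i+2}$. It is negative on $T_{i-1}$, or at $x_*$ if $i\notin J$. Lemma~\ref{l:h} therefore applies.

\smallskip\noindent
\emph{Local models.} As $T_{i+2}$ contains no line, $N_{i+2}$ contains a basis $u_1,\dots,u_p$ of $\R^p$. For a constant $M_i>0$, define on $\inte T_{i+2}$
\[
q_i(x)=M_i+\sum_{m=1}^p\sqrt{\sigma_{i+2}(u_m)-\ip x{u_m}},\qquad g_i=\lambda_i+\Psi(h_i,q_i).
\]
The function $q_i$ is analytic with negative definite Hessian. By Lemma~\ref{l:g}, $g_i$ is convex, and locally strongly convex off $\bd T_i$. Also $g_i-\lambda_i$ has the sign of $h_i$. Where $h_i\le a$ we have $\Psi(h_i,q_i)\le\Psi(a,M_i)$, and $\Psi(a,M_i)\to a$ as $M_i\to\infty$. Since $\theta_i>1$, \eqref{e:hi} allows us to fix $M_i$ so large that
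\begin{equation}\label{e:gi}
g_i<\lambda_{i+1}\ \text{ on }T_{i+1},\qquad g_i<\lambda_{i-1}\ \text{ on }T_{i-1}\ \text{ if }i\in J.
\end{equation}
If $I=\N$, we add $g_{-1}(x)=c+\delta\|x-x_*\|^2$. Here $g_0(x_*)<c<\lambda_0$, and $\delta>0$ is so small that $g_{-1}<\lambda_0$ on $T_0$.

\smallskip\noindent
\emph{Gluing.} For $i\in I$, set
\[
f_0=\max\{g_i,g_{i+1}\}\quad\text{on }T_{i+1}\setminus\inte T_i ,
\]
and, if $I=\N$, $f_0=\max\{g_{-1},g_0\}$ on $T_0$. On $\bd T_i$ we have $g_{i\pm1}<\lambda_i=g_i$ by \eqref{e:gi}. The definitions are thus consistent, and
\begin{equation}\label{e:near}
f_0=g_i\quad\text{in a neighborhood of }\bd T_i .
\end{equation}
It follows that $f_0$ is locally convex where it has been defined, and locally strongly convex on $\Omega$. Moreover $\lambda_i\le f_0\le\lambda_{i+1}$ on $T_{i+1}\setminus\inte T_i$. If $I=\N$, then $f_0\le\lambda_0$ on $T_0$ and $f_0=g_{-1}$ near $x_*$.

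It remains to define $f_0$ on $K$ when $I=\Z$ and $K\neq\emptyset$. Fix $z\in K$ and $u\in N_0$. By \eqref{e:adm}, the inclusion in \eqref{e:mink} holds with $\tau$ as in \eqref{e:tau}. Taking support functions at $u$ gives $v_{i-1}(u)\ge v_i(u)$ for all $i$. Hence, for $i<0$,
\[
(\lambda_0-\lambda_i)\,v_0(u)\le\sigma_0(u)-\sigma_i(u)\le\sigma_0(u)-\ip zu .
\]
As $v_0(u)>0$, the number $\underline\lambda=\inf_i\lambda_i$ is finite. Set $f_0=\underline\lambda$ on $K$. Each $T_i$ is a neighborhood of $K$ on which $\underline\lambda\le f_0\le\lambda_i$. So $f_0$ is continuous at the points of $K$, and these points minimize it. In all cases (S) shows that $f_0$ is convex on $\T$.

\smallskip\noindent
\emph{Smoothing.} Let $Z$ consist of the points of the boundaries near which the boundary is analytic, together with $x_*$ if $I=\N$. It is relatively open in $E$. Near $y\in Z\cap\bd T_i$, the function $f_0=g_i$ is analytic by Lemma~\ref{l:h}(c). Since $\nabla h_i(y)\ne0$, the function $|h_i|$ is comparable to $\dist(\cdot,Z)$ near $y$. Thus Lemma~\ref{l:g} gives \eqref{e:quad}. Near $x_*$, \eqref{e:quad} is clear. Let $f$ be given by Proposition~\ref{p:smooth} with $\eta=1$. Property (ii) follows from parts (a) and (b) of that proposition.

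\smallskip\noindent
\emph{Sublevel sets.} We have $f=\lambda_i$ on $\bd T_i$. Also $f(z)<\lambda_i$ for some $z\in\inte T_i$: take $z\in\bd T_{i-1}$, or $z=x_*$ if $i\notin J$. If $x\notin T_i$, the open segment from $z$ to $x$ meets $\bd T_i$, so $f(x)>\lambda_i$ by convexity.

If $x\in\inte T_i$, a line through $x$ meets $T_i$ in a segment or a half-line with endpoints in $\bd T_i$. There $f\le f_0+1\le\lambda_i+1$. A convex function which is bounded above on a segment or a half-line is maximal at an endpoint. Hence $f(x)\le\lambda_i$, and $[f\le\lambda_i]=T_i$.

If $I=\Z$, it follows that no point outside $K$ is a minimizer, while $f=\underline\lambda$ is minimal on $K$ if $K\neq\emptyset$. If $I=\N$, then $\nabla f(x_*)=0$ and $\nabla^2f(x_*)=2\delta\,\Id$, so $x_*$ is the only minimizer. This proves (i).

\smallskip\noindent
\emph{Regularity along the boundaries.} Let $\bd T_i$ be $C^1$ near $y$. By Lemma~\ref{l:h}(b), \eqref{e:near} and Proposition~\ref{p:smooth}(a), $f$ is differentiable at the points of $\bd T_i$ near $y$. All other points near $y$ lie in $\Omega$. A differentiable convex function is $C^1$, so (iii) holds for $k=1$.

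For $2\le k\le\infty$, regularity follows from Lemma~\ref{l:h}(c) and Proposition~\ref{p:smooth}(c). For $k=\omega$ it follows from Proposition~\ref{p:smooth}(b). In these cases Proposition~\ref{p:smooth}(a) and Lemma~\ref{l:g} give
\[
\nabla^2f(y)=\nabla^2h_i(y)+q_i(y)^{-1}\nabla h_i(y)\nabla h_i(y)^T .
\]
Both terms are positive semidefinite. The kernel thus consists of the tangent vectors $\xi$ with $\ip{\nabla^2h_i(y)\xi}\xi=0$. On the tangent space, this quadratic form is $\|\nabla h_i(y)\|$ times the second fundamental form. This proves (iii).

\smallskip\noindent
\emph{Regularity on the solution set.} Let $I=\Z$ and $K\ne\emptyset$. Subtracting a constant, we may assume $\min f=0$. Take $\phi$ from Lemma~\ref{l:flat} in the Appendix. It is analytic on $(0,\infty)$ with $\phi',\phi''>0$. At $C^2$ points off $K$,
\[
\nabla^2(\phi\circ f)=\phi'(f)\nabla^2f+\phi''(f)\nabla f\nabla f^T .
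\]
This matrix has the same kernel as $\nabla^2f$, since that kernel is orthogonal to $\nabla f$. So (i)--(iii) are preserved. If all boundaries are $C^k$ in an open set $O$, then $f$ is $C^k$ on $O\setminus K$ by (ii) and (iii), and Lemma~\ref{l:flat} gives (iv).
\end{proof}

\begin{corollary}[Convex interpolation implies smooth interpolation]\label{c:iff}
Let $1\le k\le\infty$. Let $(T_i)_{i\in\Z}$ be nonempty closed convex proper subsets of $\R^p$ with $C^k$ boundaries and $T_i\subset\inte T_{i+1}$, satisfying Assumption~\ref{a:ray}. If they have an interpolant, they have a $C^k$ interpolant.
\end{corollary}

\begin{proof}
The existence of an interpolant gives the inclusions in \eqref{e:mink}, so the $T_i$ have a common lineality space $L$. The sets $T_i\cap L^\perp$ satisfy both assumptions in $L^\perp$. They have an interpolant, hence satisfy Fenchel's condition. Apply Theorem~\ref{th:main} to them, and compose with the orthogonal projection onto $L^\perp$.
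\end{proof}

\begin{remark}[Optimality along the boundaries]\label{r:opt}
Let $f$ be any interpolant with $\lambda_i>\inf f$, and suppose it is $C^k$ near $y\in\bd T_i$. Then $\nabla f(y)\ne0$, so $\bd T_i$ is $C^k$ near $y$. If $k\ge2$, the positive semidefinite form $\nabla^2f(y)$ restricts on the tangent space to a multiple of the second fundamental form. Its kernel therefore contains the kernel of that form. Thus (iii) is best possible.
\end{remark}

\begin{remark}[Optimality of the values]\label{r:values}
For compact sets, an interpolant with values $(\lambda_i)$ satisfying (ii) exists \emph{if and only if} $(\lambda_i)$ is admissible. To see the necessity, take $\tau$ as in \eqref{e:tau}, a unit vector $u$, and points $x_\pm$ maximizing $\ip\cdot u$ on $T_{i\pm1}$. The segment $[x_-,x_+]$ meets $\Omega$, so $f$ is not affine on it. Hence $f((1-\tau)x_-+\tau x_+)<\lambda_i$. This point is then interior to $T_i$, which gives $(1-\tau)\sigma_{i-1}(u)+\tau\sigma_{i+1}(u)<\sigma_i(u)$. Compactness of the sphere yields \eqref{e:adm}.
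\end{remark}

\begin{remark}[Limits on the solution set]
The change of values in (iv) is needed in general. For $T_i=2^i\B$ the values $2^i+4^i$ are admissible, and they force a kink at $0$. Nor can one ask for a positive definite Hessian on $K$ when $I=\Z$. If $T_i=2^iT_0$ and $f$ is a $C^2$ interpolant, the limit of $4^{-i}(f(2^ix)-f(0))$ as $i\to-\infty$ is constant on $\bd T_0$. So $\nabla^2f(0)$ is singular unless $T_0$ is an ellipsoid. Finally, (iv) fails for $k=\omega$; see Section~\ref{s:KL}.
\end{remark}

\section{Smooth convex interpolation for sequences of polytopes}

A vector $V$ \emph{exposes} a vertex $A$ of a polytope $P$ if $A$ is the only maximizer of $\ip\cdot V$ on $P$. The two statements below extend the polygonal results of \cite[Section 4]{BP} to all dimensions and to the analytic class. For $C^\infty$ ovaloids with prescribed tangent planes, see Ghomi \cite{Gho01}.

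\begin{lemma}[Analytic rounding]\label{l:round}
Let $P\subset\R^p$ be a polytope with nonempty interior, whose vertices $A_1,\dots,A_n$ are exposed by $V_1,\dots,V_n$. For each $\epsilon>0$ there is a convex body $T$ with analytic, positively curved boundary, such that $P\subset T\subset P+\epsilon\B$ and each $A_j$ is a boundary point of $T$ with outer normal $V_j$.
\end{lemma}

\begin{proof}
Let $f_0=\max_{0\le j\le n}F_j$, where
\[
F_0(x)=\dist(x,P)-\tfrac\epsilon2+\delta\|x\|^2,\qquad F_j(x)=\ip{x-A_j}{V_j}+\delta\|x-A_j\|^2\quad(j\ge1).
\]
This function is strongly convex. For small $\delta>0$ we have $F_l(A_j)<0=F_j(A_j)$ whenever $l\ne j$, so $f_0=F_j$ near $A_j$. Apply Proposition~\ref{p:smooth} on $\R^p$ with $E=Z=\{A_1,\dots,A_n\}$ and $\eta=\epsilon/4$. The resulting $f$ is analytic with positive definite Hessian everywhere. It satisfies $f(A_j)=0$ and $\nabla f(A_j)=V_j\neq0$, and it is positive outside $P+\epsilon\B$. Take $T=[f\le0]$.
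\end{proof}

\begin{corollary}[Prescribed vertices and normals]\label{c:poly}
Let $(P_i)_{i\in\Z}$ be polytopes in $\R^p$ with $P_i\subset\inte P_{i+1}$. Let each vertex $A_{ij}$ of $P_i$ be exposed by a vector $V_{ij}$, and let $\epsilon_i>0$. There are a $C^\infty$ convex function $f$ on $\bigcup_iP_i$ and values $\lambda_i$ such that
\[
P_i\subset[f\le\lambda_i]\subset P_i+\epsilon_i\B,\qquad f(A_{ij})=\lambda_i,\qquad\nabla f(A_{ij})\in(0,\infty)V_{ij}.
\]
Outside $\argmin f=\bigcap_iP_i$, the function $f$ is analytic with positive definite Hessian.
\end{corollary}

\begin{proof}
Decrease $\epsilon_i$ so that $P_i+\epsilon_i\B\subset\inte P_{i+1}$. Round each $P_i$ by Lemma~\ref{l:round}, and apply Theorem~\ref{th:main}, including (iv).
\end{proof}

\section{Counterexamples}

\subsection{Unbounded smooth sets may have no smooth interpolant}

Corollary~\ref{c:iff} is false without Assumption~\ref{a:ray}, already in dimension three. Half-lines in the boundary are known to obstruct a different problem, the outer smooth approximation of a single convex hypersurface \cite{AS}.

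\begin{theorem}[An obstruction in dimension three]\label{th:counter}
There is a sequence $(T_i)_{i\in\Z}$ in $\R^3$ which satisfies Assumption~\ref{a:nest}, has $C^\infty$ boundaries and has an interpolant, but has no differentiable interpolant.
\end{theorem}

\begin{proof}
\emph{The sets.} Let $C=\{x\in\R^2:x_2\le-x_1^2/2\}$. Its unit outer normals form the open half circle $\Gamma=\{u:\|u\|=1,\ u_2>0\}$, on which $\sigma_C(u)=u_1^2/(2u_2)$. Let $\Gamma_\pm=\{u\in\Gamma:\pm\sin\sigma_C(u)>0\}$. For $t\ge-1$ and $x\in\R^2$, put
\[
c_t(u)=\big(1+t\,\mathbf 1_{\Gamma_+}(u)\big)\sigma_C(u)\ge0,\qquad F(x,t)=\max\Big\{0,\ \sup_{u\in\Gamma}\big(\ip xu-c_t(u)\big)\Big\}.
\]
The function $F$ is finite, jointly convex, $1$-Lipschitz in $x$ and nonincreasing in $t$. Also $F(\cdot,0)=\dist(\cdot,C)$. Let $\chi$ be a $C^\infty$ convex function on $\R$ with $\chi(a)=0$ for $a\le1$ and $\chi(a)=a-2$ for $a\ge3$. It is nondecreasing and $1$-Lipschitz. Define
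\[
H(x,t)=\chi\Big(\int F(x+tz,t)\rho(z)\,dz\Big)-2t,\qquad S_t=\{(x,a)\in\R^2\times\R:a\ge H(x,t)\}.
\]
Then $H$ is jointly convex, and $H(x,t')\le H(x,t)-(t'-t)$ for $t<t'$. Each $H(\cdot,t)$ is $C^\infty$. For $t\ne0$ this comes from the convolution. For $t=0$ it holds because $\dist(\cdot,C)$ is smooth outside $C$ and $\chi$ vanishes near $0$.

The function $X\mapsto\inf\{t\ge-1:X\in S_t\}$ is thus finite and convex on $\R^3$, and its sublevel set at any $t>-1$ is $S_t$. So the sets $T_i=S_{i/(1+|i|)}$ are strictly nested, have $C^\infty$ boundaries, and have an interpolant.

\smallskip\noindent
\emph{Support functions.} Let $u\in\Gamma_+\cup\Gamma_-$. Clearly $\ip xu-F(x,t)\le c_t(u)$. Since $c_t$ is nonnegative and continuous at $u$,
\[
R-F(Ru,t)=\min\Big\{R,\ \inf_{u'\in\Gamma}\big(R(1-\ip u{u'})+c_t(u')\big)\Big\}\longrightarrow c_t(u)\quad\text{as }R\to\infty .
\]
Hence $\sup_x(\ip xu-F(x,t))=c_t(u)$. For $|t|\le1/2$ we have $|H-F|\le4$. Therefore $\varsigma_t(u):=\sigma_{S_t}(u,-1)$ satisfies
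\begin{equation}\label{e:supp}
|\varsigma_t(u)-c_t(u)|\le4\qquad(u\in\Gamma_+\cup\Gamma_-,\ |t|\le1/2).
\end{equation}
The vectors $(u,-1)$ in question span $\R^3$, so $T_0$ contains no line. The $T_i$ have a common lineality space, so none of them does.

\smallskip\noindent
\emph{The contradiction.} Let $f$ be a differentiable, hence $C^1$, interpolant. Denote by $\mu_t$ its value on $\bd S_t$, for $t\in\{-\frac12,0,\frac12\}$. For $u\in\Gamma$, let $b(u)$ be the point of $\bd C$ with normal $u$. The point $Y(u)=(b(u)+3u,1)$ lies on $\bd S_0$, depends continuously on $u$, and has outer normal $(u,-1)$. Thus $\nabla f(Y(u))=\gamma(u)(u,-1)$, with $\gamma\ge0$ continuous on $\Gamma$. Maximizing the gradient inequality at $Y(u)$ over $S_t$, we get
\[
\gamma(u)\big(\varsigma_t(u)-\varsigma_0(u)\big)\le\mu_t-\mu_0 .
\]
Take $t=\frac12$ on $\Gamma_+$ and $t=-\frac12$ on $\Gamma_-$. By \eqref{e:supp},
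\[
\gamma\cdot\big(\tfrac12\sigma_C-8\big)\le\mu_{1/2}-\mu_0\ \text{ on }\Gamma_+,\qquad8\gamma\ge\mu_0-\mu_{-1/2}>0\ \text{ on }\Gamma_- .
\]
For each $n\ge1$ there is a point of $\Gamma$ where $\sigma_C=n\pi$, and it lies in the closures of both $\Gamma_+$ and $\Gamma_-$. By continuity both inequalities hold there. This is impossible for large $n$.
\end{proof}

We do not know a characterization of the smoothly interpolable sequences when Assumption~\ref{a:ray} fails.

\subsection{One nonanalytic point can defeat the Kurdyka-\L ojasiewicz inequality}\label{s:KL}

\begin{corollary}[Failure of the KL inequality]\label{c:KL}
There is a $C^\infty$ convex coercive function $f\colon\R^2\to\R_+$, vanishing only at $0$ and analytic with positive definite Hessian on $\R^2\setminus\{0\}$, with the following property. For every $r>0$ and every $\varphi\in C[0,r)\cap C^1(0,r)$ with $\varphi'>0$,
\[
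\inf\{\|\nabla(\varphi\circ f)(x)\|:0<f(x)<r\}=0 .
\]
\end{corollary}

\begin{proof}
We use the cap-cutting idea of \cite{BDLM}, with radii tending to zero. For $l\ge1$ let $r_l=l^{-1/2}$ and $n_l=\lceil10\sqrt l\,\rceil$. Inscribe a regular $n_l$-gon in $r_l\B$, and remove from the disc, one at a time, the $n_l$ caps outside it. What remains contains $r_{l+1}\B$, because
\[
\cos(\pi/n_l)\ge1-\frac1{20l}\ge\frac{r_{l+1}}{r_l}.
\]
The Hausdorff distances between successive sets in this round add up to $n_lr_l(1-\cos(\pi/n_l))\sim\pi^2/(20l)$. Concatenating the rounds, we get convex bodies $\B=C_0\supset C_1\supset\cdots$ which contain $0$ in their interiors, shrink to $\{0\}$, and satisfy $\sum_m\dist(C_m,C_{m+1})=\infty$.

By polygonal approximation and Lemma~\ref{l:round}, choose analytic positively curved bodies $T_{-m}$, $m\geq0$, with
\[
(1+2^{-m-1})C_m\subset\inte T_{-m},\qquad T_{-m}\subset(1+2^{-m})C_m .
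\]
Set $T_i=(i+2)\B$ for $i\ge1$. This sequence is strictly nested, and $\sum_{i<0}\dist(T_i,T_{i+1})=\infty$. Let $f$ be its $C^\infty$ interpolant from Theorem~\ref{th:main}, normalized by $\min f=0$, and let $\lambda_i$ be its values.

Suppose that $\|\nabla(\varphi\circ f)\|\ge c>0$ on $[0<f<r]$, and let $\lambda_{i+1}<r$. From any point of $T_{i+1}\setminus T_i$, the solution of $\dot x=-\nabla f/\|\nabla f\|$ reaches $T_i$ within length $(\varphi(\lambda_{i+1})-\varphi(\lambda_i))/c$. This bounds $\dist(T_i,T_{i+1})$. The series above then converges, a contradiction.
\end{proof}

The last paragraph applies to any $C^2$ interpolant of these analytic bodies. By the \L ojasiewicz gradient inequality, none of them is analytic near $0$.

\subsection{Alternating minimization and exact line search may not converge}

The spiral of \cite[Sections 5.2 and 5.3]{BP} gains regularity in the same way.

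\begin{corollary}[Nonconverging sequences]\label{c:GS}
There is a $C^\infty$ convex coercive function on $\R^2$, analytic with positive definite Hessian outside its solution set $[-1,1]^2$, for which alternating minimization and gradient descent with exact line search generate a bounded sequence with four accumulation points.
\end{corollary}

\begin{proof}
For $n\ge0$ set $e_n=(\cos\frac{n\pi}2,\sin\frac{n\pi}2)$, $a_n=1+2^{-n}$, $b_n=(a_n+a_{n+1})/2$, and
\[
x_n=a_ne_n+a_{n+1}e_{n+1},\qquad P_{-n}=\conv\big(\{x_n\}\cup[-b_n,b_n]^2\big).
\]
Then $P_{-n-1}\subset[-a_{n+1},a_{n+1}]^2\subset\inte P_{-n}$, and $e_n$ exposes the vertex $x_n$. Put $P_i=[-i-2,i+2]^2$ for $i\ge1$. Choose any exposing vectors at the other vertices, and apply Corollary~\ref{c:poly}.

The step $x_{n+1}-x_n=-(a_n+a_{n+2})e_n$ is parallel to $\nabla f(x_n)$ and orthogonal to $\nabla f(x_{n+1})$. So $x_{n+1}$ minimizes $f$ on the line $x_n+\R e_n$, and it is the only minimizer since $\nabla^2f(x_{n+1})$ is positive definite. Both methods thus follow $(x_n)$, where each coordinate update counts as one step. This sequence accumulates at the four corners of $[-1,1]^2$.
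\end{proof}

\section{Appendix}

Flattening by composition is used in \cite{BDLM,BP} for finite orders, and in \cite{BMV} for $C^\infty$ functions without regard to convexity. We need one convex analytic $\phi$ which serves for all orders and all open sets at once.

\begin{lemma}[Flattening near the minimizers]\label{l:flat}
Let $f\ge0$ be convex on an open convex set $\T$, with $K=[f=0]\neq\emptyset$. There is a continuous $\phi\colon\R_+\to\R_+$ with $\phi(0)=0$, analytic on $(0,\infty)$ with $\phi',\phi''>0$ there, which has the following property. If $O\subset\T$ is open, $k\le\infty$, and $f$ is $C^k$ on $O\setminus K$, then $\phi\circ f$ is $C^k$ on $O$.
\end{lemma}

\begin{proof}
Enumerate as $(B_n,k_n)_{n\ge1}$ all pairs in which $B_n\subset\T$ is a closed ball with rational center and radius, $k_n\in\N$, and $f$ is $C^{k_n}$ near each point of $B_n\setminus K$. It suffices to make $\phi\circ f$ of class $C^{k_n}$ on $\inte B_n$ for every $n$.

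Let $t_j=2^{-j}$. Choose $1\le M_1\le M_2\le\cdots$ such that, for $n\le j$, the derivatives of $f$ of order at most $k_n$ are bounded by $M_j$ on the compact set $B_n\cap[f\ge t_{j+1}]$. The numbers $\delta_j=t_{j+1}^2M_j^{-j}$ decrease to $0$. Take $\psi\in C^\infty(\R)$, zero on $\R_-$, with $\psi''>0$ on $(0,\infty)$. Set
\[
\phi_0(t)=\sum_{l\ge1}c_l\,\psi(t-t_l),\qquad\text{where }c_l>0\text{ and }c_l\|\psi\|_{C^l([0,l])}\le2^{-l-1}\delta_l .
\]
Then $\phi_0$ is $C^\infty$, and $\phi_0,\phi_0',\phi_0''>0$ on $(0,\infty)$. For $t\le t_j$ only the terms $l>j$ contribute, so $\|\phi_0\|_{C^j([t_{j+1},t_j])}\le\delta_j/2$. Apply Theorem~\ref{th:W} on $(0,\infty)$ with the intervals $[t_{j+1},t_j]$, $j\in\Z$. It gives an analytic $\phi$ with $\phi,\phi',\phi''>0$ and
\[
\|\phi\|_{C^j([t_{j+1},t_j])}\le\delta_j\qquad(j\ge1).
\]
In particular $\phi$ extends continuously by $\phi(0)=0$.

Let $|\alpha|\le k_n$ and $j\ge\max\{n,k_n\}$. For $x\in B_n$ with $t_{j+1}\le f(x)\le t_j$, the chain rule gives
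\[
|\partial^\alpha(\phi\circ f)(x)|\le C_\alpha\,\delta_jM_j^{|\alpha|}\le C_\alpha f(x)^2,
\]
where $C_\alpha$ depends only on $\alpha$. Since $f$ is locally Lipschitz, $f(x)^2=O(\|x-y\|^2)$ near each $y\in K$. We conclude by (Z).
\end{proof}

\end{document}
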